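# Sharp Limits of the Rough Stochastic Maximum Principle with Unbounded Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lew recently proved a Pontryagin maximum principle (PMP) for adapted controls and Gaussian rough noise, assuming a bounded drift. The Itô PMP needs no such bound. We show how far it can be removed. First, for bounded smooth diffusion coefficients and nondeterministic Gaussian rough noise with stationary increments, the PMP extends to all pathwise square-integrable controls if and only if the noise is a semimartingale. Second, for fractional Brownian motion with Hurst index $H\in(1/3,1)$ and the same coefficients, the PMP holds whenever the optimal control satisfies
$$\mathbb E\exp\big(a\|u\|_{L^1}^{1-H}\big)<\infty$$
for a large enough constant $a$ depending on the data. If $H\neq1/2$, no fixed $a$ works for all data, so the exponent $1-H$ is optimal. Third, for each such $H\ne 1/2$, the PMP fails under the Lipschitz assumptions of the Itô PMP. In all the counterexamples, optimal controls exist and their rough adjoints have all moments. The condition that fails is maximality of the Hamiltonian.

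## 1 Introduction and Main Results

Optimality conditions for stochastic control are available through Itô calculus and through rough path theory. The Itô PMP [25] allows Lipschitz coefficients and square-integrable controls, but needs Brownian noise. The rough PMP of Lew [19, Theorem 1.1], which builds on the open-loop result [18], allows Gaussian noise such as fractional Brownian motion (fBM), but needs bounded coefficients. For problems satisfying both sets of assumptions, [19] identifies the Itô adjoint with the conditional expectation of the rough adjoint. *Is there a PMP with the coefficients of the first theory and the noise of the second?*

The question already arises for a drift that is linear in an unconstrained control. This is the case in the adjoint matching and shooting applications of [19], which are noted there to go beyond the boundedness assumptions. *How large can an optimal control be before the rough PMP stops being necessary?*

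Other rough maximum principles fix the rough signal, or condition on it [2, 8, 11, 17]. They do not average over that signal, so they do not meet the obstruction studied here. Expected costs with fractional noise are treated in [16] for $H>1/2$ using Malliavin calculus, and in [26] for fractional noise coefficients that are linear in the state. The rough PMP of [19] rests on the Jacobian estimates of Cass, Litterer and Lyons [5], whose tail exponent for solutions was shown to be sharp in [3]. An example in [19, Section 3.3] shows that the rough adjoint can lose square integrability when its terminal value is unbounded. That example does not concern maximality.

**Problem setting and main results.** We consider the problem
$$\min_u\ \mathbb E\Big[\int_0^Tf(t,x_t,u_t)\,dt+g(x_T)\Big]\quad\text{s.t.}\quad dx_t=b(t,x_t,u_t)\,dt+\sigma(t,x_t)\,d\mathbf B_t,\quad x_0=\bar x_0,\quad\mathbb E[h(x_T)]=0.$$
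Here $\mathbf B$ is the geometric lift of a Gaussian process $B$ satisfying the covariance condition of [19], and $(\mathcal F_t)$ is the usual augmentation of the filtration of $B$. Assumption 2.1 below keeps $\sigma\in C_b^4$, but allows $b$ to grow linearly and $f$ to grow quadratically in $u$.

Let $\mathcal U_{\rm loc}$ be the set of progressively measurable $U$-valued controls such that $\int_0^T|u_t|^2dt<\infty$ almost surely and $\int_0^T|f|\,dt+|g(x_T)|+|h(x_T)|$ is integrable. Let $\mathcal U_2$ be the subset with $\mathbb E\int_0^T|u_t|^2dt<\infty$.

Set $\mathbf H(t,x,u,\mathbf p,\mathfrak p_0)=\mathbf p^\top b(t,x,u)+\mathfrak p_0f(t,x,u)$. Following [19], a control *satisfies the PMP* if there are multipliers $(\mathfrak p_0,\dots,\mathfrak p_r)\neq0$ with $\mathfrak p_0\in\{-1,0\}$, and a process $\mathbf p\in L^2(\Omega,C([0,T],\mathbb R^n))$, such that
$$d\mathbf p_t=-\nabla_x\mathbf H(t,x_t,u_t,\mathbf p_t,\mathfrak p_0)\,dt-\nabla_x\sigma(t,x_t)^\top\mathbf p_t\,d\mathbf B_t,\qquad\mathbf p_T=\mathfrak p_0\nabla g(x_T)+\sum_{i=1}^r\mathfrak p_i\nabla h_i(x_T),\tag{1.1}$$
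$$u_t\in\arg\max_{v\in U}\mathbf H\big(t,x_t,v,\mathbb E[\mathbf p_t\mid\mathcal F_t],\mathfrak p_0\big)\qquad(dt\otimes\mathbb P)\text{-a.e.}\tag{1.2}$$
Without terminal constraints, $\mathfrak p_0=-1$ and (1.1) determines the rough adjoint $\mathbf p$.

**Which noises allow unbounded controls.** We call $B$ *nondeterministic* if its path is not $\mathcal F_0$-measurable.

> **Theorem 1.1 (Semimartingale dichotomy).**
>
> **(a)** If $B$ is a semimartingale, then under Assumption 2.1 every control that is optimal in $\mathcal U_{\rm loc}$ or in $\mathcal U_2$ satisfies the PMP.
>
> **(b)** Suppose that $(B_t)_{t\geq0}$ has stationary increments, is nondeterministic, and is not a semimartingale. Then there is a problem satisfying Assumption 2.1, with $n=4$ and no terminal constraints, such that:
> 1. $\sigma,g\in C_b^\infty$, $f$ is bounded, and $b$ is linear in $u$ and independent of $x$;
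> 2. optimal controls in $\mathcal U_{\rm loc}$ exist;
> 3. every optimal control has rough adjoint $\mathbf p\equiv0$ and violates (1.2) almost everywhere on $[0,t_1]\times\Omega$, for some $t_1>0$.

**How large the controls can be.** For fBM the counterexample lies in $\mathcal U_2$, and we find the exact integrability threshold. Norms of $u$ are taken in the time variable.

> **Theorem 1.2 (Sharp threshold).** Let $B$ be fBM with $H\in(1/3,1)$.
>
> **(a)** Under Assumption 2.1, there is $a_0<\infty$, depending on $H$ and the data, with the following property. If $u$ is optimal in $\mathcal U_{\rm loc}$ or in $\mathcal U_2$ and $\mathbb E\exp(a_0\|u\|_{L^1}^{1-H})<\infty$, then $u$ satisfies the PMP.
>
> **(b)** If $H\neq1/2$, then for every $a<\infty$ there is a problem as in Theorem 1.1(b) with an optimal control satisfying $\mathbb E\exp(a\|u\|_{L^\infty}^{1-H})<\infty$.

Thus no polynomial moment condition suffices when $H\neq1/2$. The critical exponent tends to $1/2$ as $H\to1/2$, although no moment condition is needed at $H=1/2$.

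**The Itô assumptions.** The last result answers the first question negatively.

> **Theorem 1.3 (Failure under the Itô assumptions).** Let $B$ be scalar fBM with $H\in(1/3,1)\setminus\{1/2\}$. There is a problem with $n=4$, $\bar x_0=0$ and no terminal constraints, such that:
> 1. $b,\sigma,f,g$ have bounded derivatives in $(x,u)$ of every order $\geq1$, and $b(t,0,u)$, $\sigma(t,0)$ and $f$ are bounded;
> 2. the state equation has a unique global solution for every control, and $\mathcal U_2$ contains a control that is optimal in $\mathcal U_{\rm loc}$;
> 3. for every optimal control, $\|\mathbf p\|_\infty$ has all moments and (1.2) fails almost everywhere on $[0,1]\times\Omega$.

These coefficients satisfy the assumptions of the Itô PMP in [19, Theorem 3.1].

*Mechanism.* The controller first chooses a displacement $\varepsilon$, and is rewarded linearly for it. Later, the cost drives it to accumulate a large integral against the noise. This integral amplifies the displacement to order one with probability at least $c\varepsilon$. The resulting expected penalty outweighs the reward, although the pathwise derivative of the penalty at $\varepsilon=0$ vanishes.

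The large integral comes from betting on predicted increments. This idea is borrowed from the Bichteler–Dellacherie theorem [20] and from work on arbitrage and trading with fBM [7, 15, 23]. Directly controlled rough coefficients are known to cause degeneracy, and steering them through an integrator appears in [1, 8]. The new ingredients here are the construction that makes *optimal* controls violate maximality, and a matching Jacobian bound (Proposition 3.3).

**Paper outline.**
- Section 2 collects the assumptions and the known results that we use.
- Section 3 proves Theorems 1.1(a) and 1.2(a).
- Section 4 proves Theorems 1.1(b), 1.2(b) and 1.3.
- Section 5 treats quadratic control costs and mixed fractional noise.

**Outlook.** The equivalence in Theorem 1.1 concerns $\mathcal U_{\rm loc}$. We do not characterize all Gaussian noises for which the PMP holds in $\mathcal U_2$. For that class, our results settle the cases of semimartingales and of fBM with $H>1/3$.

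## 2 Background

Constants $c,C>0$ are deterministic unless stated otherwise, and may change between lines.

### 2.1 Noise and assumptions

The process $(B_t)_{t\geq0}$ is centered, continuous and Gaussian, with independent components and $B_0=0$. As in [19], on bounded time intervals its covariance has mixed $(1,\rho)$-variation at most $C|t-s|^{1/\rho}$ on $[s,t]^2$, for some $\rho\in[1,3/2)$. This includes fBM with $H>1/3$.

Fix $p\in(2\rho,3)$ and let $\mathbf B=(B,\mathbb B)$ be the natural lift. For an interval $I$, set
$$\|\mathbf B\|_I=\big(\|B\|_{p\text{-var},I}^p+\|\mathbb B\|_{p/2\text{-var},I}^{p/2}\big)^{1/p}.$$
Its $p$-th power is superadditive in $I$. The *greedy partition* divides $[0,T]$ into successive maximal intervals with $\|\mathbf B\|_I\leq1$. Its number of intervals $M$ satisfies $\mathbb Ee^{aM}<\infty$ for all $a$; see [5] and [18, Theorem 2.17].

**Assumption 2.1.** The set $U\subseteq\mathbb R^m$ is Borel, $\bar x_0\in\mathbb R^n$, and:
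- $\tilde b=(b,f)$ is measurable in $t$, continuous in $(x,u)$ and $C^1$ in $x$. Its gradient $\nabla_x\tilde b$ is bounded and Lipschitz in $x$, uniformly in $(t,u)$.
- $|b(t,0,u)|\leq C(1+|u|)$ and $|\tilde b(t,x,u)-\tilde b(t,x,v)|\leq C(1+|u|^2+|v|^2)$.
- $\sigma\in C_b^4([0,T]\times\mathbb R^n,\mathbb R^{n\times d})$.
- $g$ and $h$ are $C^1$ with bounded Lipschitz gradients.

### 2.2 Flow decomposition

Let $\Phi_{s,t}$ be the flow of $dx=\sigma(t,x)\,d\mathbf B$, and set $Q_{s,t}=(\nabla\Phi_{s,t})^{-1}$. This is a flow of $C^2$ diffeomorphisms whose first two derivatives, and those of the inverse flow, are pathwise bounded [14, Section 11.2]. We use the standard representation [8, 22]
$$x_t=\Phi_{s,t}(\zeta_t),\qquad\dot\zeta_t=Q_{s,t}(\zeta_t)\,b\big(t,\Phi_{s,t}(\zeta_t),u_t\big),\qquad\zeta_s=x_s.\tag{2.1}$$
Under Assumption 2.1, it gives a unique global solution whenever $u\in L^1([0,T])$.

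If $s\le t$ lie in an interval $I$ with $\|\mathbf B\|_I\leq1$, then
$$\|\Phi_{s,t}-\mathrm{id}\|_\infty+\|\nabla\Phi_{s,t}-\mathrm{Id}\|_\infty+\|Q_{s,t}-\mathrm{Id}\|_\infty+\|\nabla^2\Phi_{s,t}\|_\infty\leq C\varrho_I,\qquad\varrho_I:=\|\mathbf B\|_I+|I|.\tag{2.2}$$
The first three bounds follow from [22, Lemma 2.3], with time as an extra coordinate. The fourth follows from the Lipschitz estimate in that lemma, applied to the equation for $(\Phi,\nabla\Phi)$. Since $\nabla\Phi$ is bounded on $I$, this equation has $C_b^3$ coefficients after a cutoff.

We write $J_{t,s}$ for the Jacobian of $x_s\mapsto x_t$, with the control held fixed.

### 2.3 Gaussian tools

**(G1) Conditioning.** If $X$ lies in the Gaussian space of $B$, so does $\mathbb E[X\mid\mathcal F_t]$, and $X-\mathbb E[X\mid\mathcal F_t]$ is independent of $\mathcal F_t$. To see this, project onto the span of $(B_s)_{s\leq t+\delta}$ and let $\delta\downarrow0$.

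**(G2) Anderson's inequality and concentration** [4]. Let $X$ be a centered Gaussian vector in $\mathbb R^j$, and let $s^2=\max_{e\in\{\pm1\}^j}\mathrm{Var}(e^\top X)$. For $a\in\mathbb R^j$ and $r\geq0$,
$$\mathbb P(|X+a|_1\leq r)\leq\mathbb P(|X|_1\leq r),\qquad\mathbb P(|X|_1\leq\mathbb E|X|_1-r)\leq e^{-r^2/(2s^2)}.$$

**(G3) Cameron–Martin shifts** [10, Chapter 11], [13]. Let $B$ be fBM with Cameron–Martin space $\mathcal H$, and let $2/3<1/q<\min(1,H+1/2)$. Then $\|\mathfrak h\|_{q\text{-var},[0,T]}\leq C\|\mathfrak h\|_{\mathcal H}$. For almost every $\omega$, all $\mathfrak h\in\mathcal H$ and all $I$,
$$\|\mathbf B(\omega+\mathfrak h)\|_I\leq C\big(\|\mathbf B(\omega)\|_I+\|\mathfrak h\|_{q\text{-var},I}\big).$$
By Borell's inequality, if $\mathbb P(\mathcal A)\geq1/2$, then $\mathcal A+\{\|\mathfrak h\|_{\mathcal H}\leq r\}$ has inner probability at least $1-e^{-r^2/2}$.

**(G4) Semimartingales.** For a scalar component $B$ of the noise, set
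$$V(I)=\sup\sum_k\mathbb E\big|\mathbb E[B_{s_k}-B_{s_{k-1}}\mid\mathcal F_{s_{k-1}}]\big|,$$
where the supremum is over partitions of $I$. If $V([0,T])<\infty$ for all $T$, then $B$ is a semimartingale [21]. Conversely, a continuous Gaussian semimartingale in its own filtration has a jointly Gaussian canonical decomposition [24]. Its natural lift is the Stratonovich lift, and rough equations with adapted drift agree with Stratonovich equations [14].

## 3 Proof of the Optimality Conditions

### 3.1 A stability criterion

Fix an admissible control $u$ with trajectory $x$. A *modification of size $\ell$* is a progressively measurable $U$-valued control $v$ such that $|u_t|+|v_t|\leq\ell$ wherever $v_t\neq u_t$. Its trajectory is denoted by $x^v$. The process
$$\delta^v_t=\tilde b(t,x_t,v_t)-\tilde b(t,x_t,u_t)$$
is bounded by a constant depending on $\ell$.

**Proposition 3.1 (Stability implies the PMP).** *Under Assumption 2.1, let $u$ be optimal in $\mathcal U_{\rm loc}$ or in $\mathcal U_2$. Suppose that $\sup_{s\leq t}|J_{t,s}|\in L^2(\Omega)$, and that the modifications $v$ of $u$ satisfy*
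$$\|x^v-x\|_\infty\leq K^v\int_0^T|\delta_t^v|\,dt,\qquad\sup_v\mathbb E[(K^v)^2]<\infty.\tag{3.1}$$
*Then $u$ satisfies the PMP.*

*Proof.* We use the classical chattering and separation argument. By (3.1), modifications belong to the same admissible class as $u$. Let $\tilde x=(x,x^0)$ with $x^0_t=\int_0^tf\,ds$, and let $\tilde J$ be its Jacobian. Set
$$\mathcal E(\tilde x)=\big(h(x),\,x^0+g(x)\big),\qquad P_t=\nabla\mathcal E(\tilde x_T)\tilde J_{T,t},\qquad D(v)=\mathbb E\int_0^TP_t\delta^v_t\,dt.$$
Since $\nabla_xf$, $\nabla g$ and $\nabla h$ are bounded, $\sup_t|P_t|\in L^2$.

**Step 1: Linearization.** Let $v$ have size $\ell$ and differ from $u$ only on a deterministic set of times of measure at most $\tau$. We claim that, uniformly over such $v$,
$$\mathbb E[\mathcal E(\tilde x^v_T)-\mathcal E(\tilde x_T)]=D(v)+o(\tau).\tag{3.2}$$

Fix a sample path, and write (2.1) for $\tilde x$, with $s=0$, as $\dot\zeta=F(t,\zeta,u_t)$. On bounded sets, $\nabla_\zeta F/(1+|u|)$ is bounded and equicontinuous in $\zeta$. Gronwall's lemma gives $e:=\zeta^v-\zeta=O(\tau)$. Moreover,
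$$\dot e=\nabla_\zeta F(t,\zeta,u_t)\,e+F(t,\zeta,v_t)-F(t,\zeta,u_t)+\mathrm{rem}_t.$$
The remainder is $O(\tau)$ where $v_t\neq u_t$, and is $(1+|u_t|)\,o(\tau)$ elsewhere. Its integral is therefore $o(\tau)$. Variation of constants, followed by the map $\Phi_{0,T}$, gives
$$\mathcal E(\tilde x^v_T)-\mathcal E(\tilde x_T)=\int_0^TP_t\delta_t^v\,dt+o(\tau).$$
The error bound depends on the sample path and on $\ell$, but not otherwise on $v$. By (3.1), the error divided by $\tau$ is bounded in $L^2$. Uniform integrability yields (3.2).

**Step 2: Convex combinations.** Fix modifications $v^1,\dots,v^k$ and $\tau\in(0,1)$, and let $\eta$ range over the probability simplex of $\mathbb R^k$. Divide $[0,T]$ into $\nu$ equal cells. In each cell, use $v^1,\dots,v^k$ on consecutive intervals of relative lengths $\tau\eta_1,\dots,\tau\eta_k$, and use $u$ on the rest. Call this control $v^\eta$.

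Each function $t\mapsto\mathbb E[P_t\delta_t^{v^i}]$ is bounded. Approximating it in $L^1$ by continuous functions shows that $D(v^\eta)\to\tau\sum_i\eta_iD(v^i)$ as $\nu\to\infty$, uniformly in $\eta$. Taking $\nu=\nu(\tau)$ large and using (3.2), we obtain
$$\Theta_\tau(\eta):=\tau^{-1}\,\mathbb E[\mathcal E(\tilde x_T^{v^\eta})-\mathcal E(\tilde x_T)]\longrightarrow\sum_i\eta_iD(v^i)\qquad(\tau\to0),$$
uniformly in $\eta$. Each $\Theta_\tau$ is continuous, by pathwise continuity in (2.1) and the $L^2$ bound (3.1).

**Step 3: Separation.** Let $\mathcal C$ be the convex hull of all the vectors $D(v)$. It contains $D(u)=0$. Suppose that its interior contains a point $a_*=(0,-s)$ with $s>0$.

Then $a_*$ is interior to a simplex with vertices in $\mathcal C$. Hence there are modifications $v^i$, and an affine map $a\mapsto\eta(a)$ on a closed ball around $a_*$, such that $\sum_i\eta_i(a)D(v^i)=a$. For small $\tau$, the map $a\mapsto a+a_*-\Theta_\tau(\eta(a))$ sends this ball into itself. Brouwer's theorem gives $\eta$ with $\Theta_\tau(\eta)=a_*$. The control $v^\eta$ is feasible and has strictly lower cost than $u$, a contradiction.

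We can therefore separate $\mathcal C$ from the ray $\{(0,-s):s>0\}$. If $\mathcal C$ has empty interior, we use a hyperplane containing it. In both cases there is $\mathfrak p=(\mathfrak p_1,\dots,\mathfrak p_r,\mathfrak p_0)\neq0$ with $\mathfrak p_0\in\{-1,0\}$ and $\mathfrak p^\top D(v)\leq0$ for all $v$.

**Step 4: Adjoint equation and maximality.** We have $P_t^\top\mathfrak p=(\mathbf p_t,\mathfrak p_0)$, where $\mathbf p$ solves (1.1) by the rough product rule. Let $\hat{\mathbf p}$ be its optional projection. Since $\delta^v$ is progressively measurable, Step 3 gives
$$\mathbb E\int_0^T\big[\mathbf H(t,x_t,v_t,\hat{\mathbf p}_t,\mathfrak p_0)-\mathbf H(t,x_t,u_t,\hat{\mathbf p}_t,\mathfrak p_0)\big]\,dt\leq0.$$
Fix $\bar v\in U$ and $\ell\in\mathbb N$. Take $v=\bar v$ on the set where $|u_t|\leq\ell$ and $\bar v$ has a strictly larger Hamiltonian than $u_t$, and take $v=u$ elsewhere. The inequality shows that this set is null. Letting $\ell\to\infty$ and letting $\bar v$ range over a countable dense subset of $U$ proves (1.2). ∎

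### 3.2 Semimartingale noise

*Proof of Theorem 1.1(a).* Write $B=Y+\Lambda$, where $Y$ is a martingale and $\Lambda$ has finite variation. By (G4), both are Gaussian. Thus $[Y]$ is deterministic, and the total variation $|\Lambda|_T$ has all exponential moments by Fernique's theorem.

Write the equations for $x^v$ and $x$ in Itô form. By the mean value theorem, $e=x^v-x$ solves
$$de_t=\big(b(t,x_t,v_t)-b(t,x_t,u_t)\big)dt+dZ_t\,e_t,\qquad dZ=\Sigma^0dt+\sum_j\Sigma^jdB^j+\sum_{j,k}\Sigma^{jk}d[Y^j,Y^k].$$
The matrix processes $\Sigma$ are progressively measurable and bounded independently of $u$ and $v$.

Let $d\phi=dZ\,\phi$ with $\phi_0=\mathrm{Id}$. Variation of constants gives the inequality in (3.1) with $K^v=\|\phi\|_\infty\|\phi^{-1}\|_\infty$. Itô's formula for the Hilbert–Schmidt norm gives
$$\log|\phi_t|\leq C(1+|\Lambda|_T)+\tilde Y_t,$$
where $\tilde Y$ is a continuous martingale with $\tilde Y_0=0$ and $[\tilde Y]_T\leq C$. The same holds for $\phi^{-1}$, which solves a linear equation of the same type. Hence the moments of $K^v$ are bounded uniformly in $v$. For $v=u$, we have $J_{t,s}=\phi_t\phi_s^{-1}$. Proposition 3.1 applies. ∎

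### 3.3 Fractional noise

Let $B$ be fBM with $H\in(1/3,1)$. Define $S_\nu$ as the supremum of $\sum_{I\in\mathcal P}\|\mathbf B\|_I$ over partitions $\mathcal P$ of $[0,T]$ that have at most $2\nu$ intervals and refine the uniform grid with $\nu$ cells.

**Lemma 3.2 (Sums over partitions).** *There are a constant $C$ and a random variable $R_0\geq0$ with all exponential moments such that $S_\nu\leq C\nu^{1-H}+R_0$ for every $\nu\geq1$.*

*Proof.* Hölder's inequality and superadditivity give
$$S_\nu\leq(2\nu)^{1-1/p}\Big(\sum_{\text{grid cells }I}\|\mathbf B\|_I^p\Big)^{1/p}.$$
By scaling, each summand has expectation $C\nu^{-Hp}$. So $\mathbb ES_\nu\leq C\nu^{1-H}$.

Choose $q$ with $(1+H)/2<1/q<\min(1,H+1/2)$. Since $H>1/3$, it is allowed in (G3). For a partition with at most $2\nu$ intervals,
$$\sum_I\|\mathfrak h\|_{q\text{-var},I}\leq C\nu^{1-1/q}\|\mathfrak h\|_{\mathcal H}.$$
Applying (G3) to $\mathcal A=\{S_\nu\leq2\mathbb ES_\nu\}$, we find $C_1$ such that
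$$\mathbb P\big(S_\nu>C_1\nu^{1-H}+C_1\nu^{1-1/q}r\big)\leq e^{-r^2/2},\qquad r\geq0.$$
Set $R_0=\sup_\nu(S_\nu-2C_1\nu^{1-H})_+$. For every $a>0$,
$$\mathbb Ee^{aR_0}\leq1+C\sum_{\nu\geq1}\exp\big(Ca^2\nu^{2-2/q}-aC_1\nu^{1-H}\big).$$
The sum is finite because $2-2/q<1-H$. ∎

**Proposition 3.3 (Jacobian bound with a large drift).** *Under Assumption 2.1, there are a constant $C$ and a random variable $R$ with all exponential moments, neither depending on the control, such that the following holds. Let*
$$N=\int_0^T|b(t,x_t,u_t)|\,dt,\qquad K=\exp\big(C(R+N^{1-H})\big).$$
*Then $\sup_{s\leq t}|J_{t,s}|\leq K$, and $\|x^v-x\|_\infty\leq K\int_0^T|\delta^v_t|\,dt$ for every modification $v$.*

*Proof.* **Step 1: One interval.** Let $I=[s,s']$ satisfy $\|\mathbf B\|_I\leq1$ and $\int_I|b(t,x_t,u_t)|\,dt\leq1$. Use (2.1) for $x$ and $x^v$, and set $e=\zeta^v-\zeta$. Omitting time arguments,
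$$\dot e=Q(\zeta^v)\big[b(x^v,v)-b(x,v)\big]+Q(\zeta^v)\big[b(x,v)-b(x,u)\big]+\big[Q(\zeta^v)-Q(\zeta)\big]b(x,u).$$
By (2.2), $Q$ is bounded and has Lipschitz constant at most $C\varrho_I$. Hence
$$|\dot e|\leq C\big(1+\varrho_I|b(t,x_t,u_t)|\big)|e|+C|\delta^v_t|.$$
Gronwall's lemma and $|\nabla\Phi_{s,t}|\leq1+C\varrho_I$ give
$$\sup_{t\in I}|x_t^v-x_t|\leq e^{C\varrho_I}\Big(|x^v_s-x_s|+C\int_I|\delta_t^v|\,dt\Big).\tag{3.3}$$

**Step 2: A partition.** Let $\nu=\lfloor N\rfloor+1$. Divide $[0,T]$ into at most $\nu$ intervals with $\int_I|b|\,dt\leq1$. Let $\mathcal P_0$ be the common refinement of this partition and the uniform grid with $\nu$ cells. Add the points of the greedy partition to obtain $\mathcal P$.

Step 1 applies to each interval of $\mathcal P$. At most $2M$ of these intervals are not intervals of $\mathcal P_0$, and each has $\|\mathbf B\|_I\leq1$. Therefore
$$\sum_{I\in\mathcal P}\varrho_I\leq S_\nu+2M+T\leq C(1+N^{1-H})+R_0+2M.$$
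Iterating (3.3) proves the bound on $x^v-x$, with $R=1+R_0+M$. The same argument, with $v=u$ and two initial points at time $s$, bounds $J_{t,s}$. ∎

*Proof of Theorem 1.2(a).* Applying (2.1) and (2.2) on the greedy intervals gives
$$|x_t|\leq|\bar x_0|+CM+C\int_0^t(1+|x_s|+|u_s|)\,ds.$$
By Gronwall's lemma, $N\leq C(M+\|u\|_{L^1})$. Thus $K\leq\exp(C(R+\|u\|_{L^1}^{1-H}))$. With $a_0=4C$, the Cauchy–Schwarz inequality gives $K\in L^2$. Proposition 3.1 concludes the proof. ∎

*Remark 3.4.* Propositions 3.1 and 3.3 remain valid, with the same proofs, for a larger filtration and a random initial state. If $b$ is bounded, then so is $N$. They therefore contain the fBM case of [19, Theorem 1.1].

## 4 Construction of the Counterexamples

We write the construction for scalar $B$. For vector noise, drive $w$ below by a nondeterministic component, and drive $y$ and $z$ by a component that is not a semimartingale.

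### 4.1 The control problem

Since $B$ is nondeterministic, there is $\varsigma\in C_c^\infty((0,\infty))$ such that $W=\int\varsigma\,dB$ is not $\mathcal F_0$-measurable. Indeed, every increment of $B$ is an $L^2$ limit of such integrals. By right-continuity, $W$ is not $\mathcal F_{t_1}$-measurable for some $t_1\in(0,1]$. Rescale $\varsigma$ so that $\mathrm{Var}(W\mid\mathcal F_{t_1})=1$.

Take any $t_2>t_1$ beyond the support of $\varsigma$, and set $T=t_2+2$. For fBM, we take $t_1=1$, $t_2=2$, $T=4$, and $\varsigma$ supported in $(1,2)$.

The control is $u=(\alpha,\beta)\in U=[0,1]\times\mathbb R$. Given $\lambda>0$, the state $x=(y,\theta,z,w)$ starts at $0$ and solves
$$\begin{aligned}dy&=\mathbf 1_{[0,t_1]}\,\alpha\,dt+\lambda\sin y\,\sin\theta\,d\mathbf B,&\qquad d\theta&=\mathbf 1_{[t_2,T]}\,\beta\,dt,\\dz&=\lambda\sin\theta\,d\mathbf B,&\qquad dw&=\varsigma(t)\,d\mathbf B.\end{aligned}\tag{4.1}$$

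Set $\varepsilon=\int_0^{t_1}\alpha_t\,dt\in[0,1]$. Since $\theta$ is absolutely continuous, $z$ is a Riemann–Stieltjes integral. We have $\theta=z=0$ on $[0,t_2]$, so $y_{t_2}=\varepsilon$. After time $t_2$, we have $dy=\sin y\,dz$. The chain rule gives
$$y_T=2\arctan\big(e^{z_T}\tan(\varepsilon/2)\big),\qquad w_T=W.\tag{4.2}$$

Let $\mathsf Z$ be a standard normal variable, and set $\kappa_0=\inf_{r\geq0}e^r\,\mathbb P(\mathsf Z^2\geq r)$. This constant is positive.

**Lemma 4.1 (Amplification).** *For any control and any $r\geq0$, the event*
$$E_r=\{\varepsilon>0,\ W^2\geq r+\log(1/\varepsilon)\}\in\mathcal F_{t_2}$$
*satisfies $\mathbb P(E_r)\geq\kappa_0e^{-r}\,\mathbb E\varepsilon$. On $E_r$, either $z_T\leq1+W^2$ or $1-\cos y_T\geq1$.*

*Proof.* Given $\mathcal F_{t_1}$, the number $\varepsilon$ is fixed and $W$ is Gaussian with variance one. Anderson's inequality gives $\mathbb P(E_r\mid\mathcal F_{t_1})\geq\kappa_0e^{-r}\varepsilon$. If $E_r$ occurs and $z_T>1+W^2$, then $e^{z_T}\tan(\varepsilon/2)\geq e/2>1$. By (4.2), $y_T\in(\pi/2,\pi)$. ∎

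Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. With $\kappa=\kappa_0/2$, define
$$f=-\kappa\,\mathbf 1_{[0,t_1]}(t)\,\alpha,\qquad g=1-\cos y+\chi\Big(\frac z{1+w^2}\Big).\tag{4.3}$$
The ratio $z/(1+w^2)$ lies in $[1,2]$ wherever a derivative of $\chi$ is nonzero, so $g\in C_b^\infty$. Thus Assumption 2.1 and item 1 of Theorem 1.1(b) hold.

**Proposition 4.2 (Failure of maximality).** *Suppose that some progressively measurable, pathwise bounded $\beta$ achieves*
$$\lambda\int_0^T\sin\theta_t\,dB_t\geq2(1+W^2)\quad\text{almost surely.}\tag{4.4}$$
*Then $(0,\beta)$ is optimal in $\mathcal U_{\rm loc}$ for (4.1) and (4.3). Every optimal control has $\mathbf p\equiv0$ and violates (1.2) almost everywhere on $[0,t_1]\times\Omega$.*

*Proof.* For any control, Lemma 4.1 gives $g(x_T)\geq1$ on $E_0$. Since $g\geq0$, the expected cost is
$$\mathbb Eg(x_T)-\kappa\,\mathbb E\varepsilon\geq(\kappa_0-\kappa)\,\mathbb E\varepsilon\geq0.$$
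The control $(0,\beta)$ has cost zero, so it is optimal.

Every optimal control therefore has $\varepsilon=0$ and $g(x_T)=0$ almost surely. Since $g\geq0$, this forces $\nabla g(x_T)=0$. As $\nabla_xf=0$, the adjoint equation is linear and homogeneous, so $\mathbf p\equiv0$. On $[0,t_1]$, the Hamiltonian in (1.2) then equals $\kappa\alpha$. It is maximized at $\alpha=1$, whereas the optimal control has $\alpha=0$. ∎

### 4.2 Noise that is not a semimartingale

It remains to achieve (4.4). A *block* on an interval $I$ consists of a deterministic partition $s_0<\dots<s_j$ of $I$ and deterministic Lipschitz functions $\varphi_k$ with values in $[0,1/2]$, where $\varphi_k$ vanishes outside $(s_{k-1},s_k)$. Set
$$X_k=\int\varphi_k\,dB,\qquad\mu_k=\mathbb E[X_k\mid\mathcal F_{s_{k-1}}],\qquad\theta=\sum_k\operatorname{sgn}(\mu_k)\arcsin\varphi_k,$$
with $\operatorname{sgn}0=1$. The process $\theta$ vanishes at the endpoints of $I$, and $\beta=\dot\theta$ is bounded and progressively measurable. The *gain* of the block is
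$$\int_I\sin\theta\,dB=A+G,\qquad A=\sum_k|\mu_k|,\qquad G=\sum_k\operatorname{sgn}(\mu_k)(X_k-\mu_k).\tag{4.5}$$

By (G1) and symmetry, the $k$-th term of $G$ is centered Gaussian and independent of $\mathcal F_{s_{k-1}}$. Hence $G$ is centered Gaussian, is independent of $\mathcal F_{s_0}$, and has variance at most $\sum_k\mathbb EX_k^2$.

**Lemma 4.3 (Large gains on short intervals).** *Suppose that $B$ has stationary increments and is not a semimartingale. There is $T_0$ such that every nondegenerate compact interval $I\subset[T_0,\infty)$ carries a sequence of blocks whose gains tend to $+\infty$ in probability.*

*Proof.* By (G4), $V([0,T_0])=\infty$ for some $T_0$. Refining a partition does not decrease the sum defining $V$, so $V$ is subadditive over adjacent intervals. Hence $[0,T_0]$ contains arbitrarily short intervals with $V=\infty$. Shifting an interval to the right cannot decrease $V$, by stationarity and Jensen's inequality, since one then conditions on a longer past. Thus $V(I)=\infty$.

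Take a partition of $I$, with increments $\Delta_k$, whose sum $\mathsf v=\sum_k\mathbb E|\mathbb E[\Delta_k\mid\mathcal F_{s_{k-1}}]|$ is large. The $L^1$ and $L^2$ norms of a centered Gaussian variable are proportional, so
$$\sum_k\mathbb E\Delta_k^2=\mathbb E[B_{s_j}^2-B_{s_0}^2]-2\sum_k\mathbb E\big[B_{s_{k-1}}\mathbb E[\Delta_k\mid\mathcal F_{s_{k-1}}]\big]\leq C_I(1+\mathsf v).$$
Choose trapezoids $\varphi_k$ of height $1/2$ with steep sides. Then $X_k$ is as close to $\Delta_k/2$ in $L^2$ as we wish. We may thus assume that $\mathbb EA\geq\mathsf v/4$ and $\mathrm{Var}\,G\leq C_I(1+\mathsf v)$.

Put $\bar\mu_k=\mathbb E|\mu_k|$ and let $\delta>0$. On the event $\{A\leq\delta\,\mathbb EA\}$, we have
$$\sum_k\bar\mu_k\mathbf 1_{\{|\mu_k|\leq2\delta\bar\mu_k\}}\geq\tfrac12\,\mathbb EA.$$
If $\bar\mu_k>0$, the bound on the Gaussian density gives $\mathbb P(|\mu_k|\leq2\delta\bar\mu_k)\leq2\delta$. Markov's inequality therefore yields $\mathbb P(A\leq\delta\,\mathbb EA)\leq4\delta$.

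Take $\delta=\mathsf v^{-1/4}$ and let $\mathsf v\to\infty$. Then $A\geq\mathsf v^{3/4}/4$ with probability tending to one, while $\|G\|_{L^2}=O(\mathsf v^{1/2})$. ∎

*Proof of Theorem 1.1(b).* Take $\lambda=1$ and $t_2\geq T_0$. Set
$$I_k=[T-2^{1-k},\,T-2^{-k}],\qquad k\geq1.$$
Using Lemma 4.3, choose blocks on $I_1,I_2,\dots$ successively, so that the total gain $Z_k$ of the first $k$ blocks satisfies $\mathbb P(Z_k<k)\leq2^{-k}$. By the Borel–Cantelli lemma, $Z_k\to\infty$ almost surely.

Run the blocks until the first $k$ with $Z_k\geq2(1+W^2)$, and set $\beta=0$ afterwards. Since $W$ is $\mathcal F_{t_2}$-measurable, this control is progressively measurable. It uses finitely many blocks almost surely, so it is pathwise bounded. It satisfies (4.4), and Proposition 4.2 applies. ∎

### 4.3 Sharpness of the exponent

Let $B$ be fBM with $H\in(1/3,1)\setminus\{1/2\}$, and set $\gamma=\min(1,2-2H)$. Note that $\gamma>1-H$.

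A *block of frequency $\nu$* consists of $j$ consecutive cells of length $1/\nu$, where $\varphi_k$ is the symmetric tent of height $1/2$ on the $k$-th cell. Its control satisfies $|\beta|\leq2\nu$.

**Lemma 4.4 (Gain at a given frequency).** *There are $\nu_*,c_0,C>0$, depending only on $H$, such that every block in $[3,4]$ with $j$ cells and frequency $\nu\geq\nu_*$ satisfies*
$$\mathrm{Var}\,G\leq Cj\nu^{-2H},\qquad\mathbb P\big(A\leq c_0\,j\nu^{-H}\mid\mathcal F_2\big)\leq\exp(-c_0\,j^\gamma).$$

*Proof.* Extend the grid by two cells to the left. Scaling gives $\|X_k\|_{L^2}=c\nu^{-H}$, which proves the variance bound. For $|k-l|\geq2$,
$$\mathbb E[X_kX_l]=H(2H-1)\iint\varphi_k(s)\varphi_l(t)|s-t|^{2H-2}\,ds\,dt.$$
Since $H\neq1/2$, it follows that
$$|\mathbb E[X_kX_{k-2}]|\geq c\nu^{-2H},\qquad\sum_{k,l=1}^j|\mathbb E[X_kX_l]|\leq C\nu^{-2H}j^{2-\gamma}.\tag{4.6}$$
We have $\mathbb E[X_kX_{k-2}]=\mathbb E[\mu_kX_{k-2}]$, so the first bound gives $\|\mu_k\|_{L^2}\geq c\nu^{-H}$.

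In the Mandelbrot–Van Ness moving-average representation of $B$, the $\sigma$-algebra $\mathcal F_2$ is contained in that of the driving white noise up to time $2$. Consequently,
$$\big\|\mathbb E[X_k\mid\mathcal F_2]\big\|_{L^2}\leq C\int\varphi_k(t)\Big(\int_{-\infty}^2(t-s)^{2H-3}\,ds\Big)^{1/2}dt\leq\frac C\nu.$$
For large $\nu$, the variables $\mu_k'=\mu_k-\mathbb E[X_k\mid\mathcal F_2]$ therefore satisfy $\mathbb E\sum_k|\mu'_k|\geq cj\nu^{-H}$. By (G1), they are jointly independent of $\mathcal F_2$.

The differences $X_k-\mu_k$ are orthogonal. For any deterministic signs $e_k$, (4.6) gives
$$\Big\|\sum_ke_k\mu_k'\Big\|_{L^2}\leq\Big\|\sum_ke_k\mu_k\Big\|_{L^2}\leq\Big\|\sum_ke_kX_k\Big\|_{L^2}+\Big(\sum_k\mathbb EX_k^2\Big)^{1/2}\leq C\nu^{-H}j^{1-\gamma/2}.$$
Given $\mathcal F_2$, the vector $(\mu_k)$ is a fixed translate of $(\mu_k')$. The two inequalities in (G2) now prove the claim. ∎

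*Proof of Theorem 1.2(b).* Let $L=2(1+W^2)/\lambda$ be the gain required in (4.4). Choose an integer $D$ such that
$$D(1-H)\geq1,\qquad\gamma':=\gamma-2/D>1-H.$$
Let $\nu_0\geq\nu_*$ be the least integer with $c_0\nu_0^{1-H}\geq2L$. It is $\mathcal F_2$-measurable. On $I_k$, use the block of frequency $\nu_k=2^{Dk}\nu_0$, which has $2^{-k}\nu_k$ cells. Stop after the first block $k_*$ at which the total gain is at least $L$.

Condition on $\mathcal F_2$, and consider the blocks without stopping. Since $A\geq0$ in (4.5), the total gain of the first $k$ blocks is at least $A_k+\bar G_k$. Here $A_k$ belongs to the $k$-th block, and $\bar G_k$ is centered Gaussian with variance at most
$$C\sum_{i\leq k}2^{-i}\nu_i^{1-2H}\leq C\nu_k^{(1-2H)_+}.$$

Set $r_k=c_02^{-k}\nu_k^{1-H}$, so that $r_k\geq2L$. If $k_*>k$, then $A_k\leq r_k$ or $\bar G_k\leq-r_k/2$. We have $2-2H-(1-2H)_+=\gamma$ and $4^k\leq\nu_k^{2/D}$. Lemma 4.4 and the Gaussian tail bound therefore give
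$$\mathbb P(k_*>k\mid\mathcal F_2)\leq2\exp(-c\,4^{-k}\nu_k^\gamma)\leq2\exp(-c\,\nu_k^{\gamma'}).$$
Thus $k_*<\infty$ almost surely, and Proposition 4.2 applies to $u=(0,\beta)$.

Finally, $\|u\|_{L^\infty}\leq2\nu_{k_*}$, so
$$\mathbb E\big[e^{a\|u\|_{L^\infty}^{1-H}}\mid\mathcal F_2\big]\leq e^{a(2\nu_1)^{1-H}}+2\sum_{\nu\geq1}\exp\big(a(2^{D+1}\nu)^{1-H}-c\,\nu^{\gamma'}\big).$$
The sum is a finite constant because $\gamma'>1-H$. Also $(2\nu_1)^{1-H}\leq C(1+W^2/\lambda)$ for $\lambda\geq1$, with $C$ depending only on $H$. Since $W$ is Gaussian, the first term is integrable when $\lambda$ is large enough. ∎

### 4.4 Failure under the Itô assumptions

The Itô assumptions bound the drift by $C(1+|x|)$ uniformly in $u$. We therefore impose a state-dependent speed limit on $\theta$, and obtain an optimal control by convexity instead of (4.4).

*Proof of Theorem 1.3.* **Step 1: The problem.** Write $\langle\xi\rangle=\sqrt{1+\xi^2}$. Let $\mathsf s$ be smooth, odd, strictly increasing on $[-1,1]$, and equal to $1$ on $[1,\infty)$. Keep the equations for $y$ and $z$ in (4.1), with $\lambda=1$. Replace the other two by
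$$d\theta=\mathbf 1_{[2,4]}\,\langle\xi\rangle\,\mathsf s\big(\beta/\langle\xi\rangle\big)\,dt,\qquad d\xi=\varsigma(t)\langle\xi\rangle\,d\mathbf B,\qquad\theta_0=\xi_0=0.$$
Then $\xi_t=\sinh w_t$, where $w_t=\int_0^t\varsigma\,dB$. The system has a unique global solution, and Lemma 4.1 still holds.

Let $\psi$ be smooth and convex, with $\psi(r)=0$ for $r\leq0$ and $\psi(r)=r-1$ for $r\geq2$. Then $0\leq\psi(r)\leq r_+$. Keep $f$ as in (4.3), with $\kappa>0$ chosen in Step 4, and set
$$g=1-\cos y+\psi\big(3+\operatorname{arsinh}^2\xi-z\big).$$
These coefficients satisfy item 1.

Let $\mathcal T$ be the set of adapted processes $\theta$ that vanish on $[0,2]$ and have Lipschitz constant at most $\cosh W$. These are exactly the attainable processes $\theta$, and each is attained by a control with $|\beta|\leq\cosh W$. The expected cost equals
$$\mathbb E\big[-\kappa\varepsilon+1-\cos y_T+\Psi(\theta)\big],\qquad\Psi(\theta)=\psi\Big(3+W^2-\int_0^4\sin\theta\,dB\Big).$$
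It is finite, because integration by parts gives $|z_T|\leq C\|B\|_\infty\cosh W$.

**Step 2: Minimizing $\mathbb E\Psi$.** The set $\mathcal K=\{\sin\theta:\theta\in\mathcal T\}$ consists of the adapted absolutely continuous processes $\vartheta$ that vanish on $[0,2]$ and satisfy
$$|\vartheta|\leq1,\qquad|\dot\vartheta|\leq\cosh W\,\sqrt{1-\vartheta^2}.$$
Indeed, these conditions make $\arcsin(s\vartheta)$ Lipschitz with constant $\cosh W$ for $0<s<1$, and letting $s\uparrow1$ gives $\arcsin\vartheta\in\mathcal T$. Since $\sqrt{1-\vartheta^2}$ is concave, $\mathcal K$ is convex. It is also bounded in $L^2([0,4]\times\Omega)$.

Any sequence in $\mathcal K$ that converges in $L^2$ has a subsequence that converges uniformly almost surely, by the common Lipschitz bound. The limit satisfies $\arcsin\vartheta\in\mathcal T$, so $\mathcal K$ is closed. Along the subsequence, the integrals $\int\vartheta\,dB$ converge almost surely by integration by parts.

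By Fatou's lemma, the convex functional $\vartheta\mapsto\mathbb E\psi(3+W^2-\int\vartheta\,dB)$ is lower semicontinuous on $\mathcal K$. It attains its minimum by weak compactness. Let $\theta^*\in\mathcal T$ be a corresponding minimizer. Pasting elements of $\mathcal T$ along events in $\mathcal F_2$ shows that
$$\mathbb E[\Psi(\theta^*)\mid\mathcal F_2]\leq\mathbb E[\Psi(\theta)\mid\mathcal F_2]\qquad\text{for all }\theta\in\mathcal T.\tag{4.7}$$

**Step 3: The cost is small when $|W|$ is large.** Let $\nu=\lfloor\frac12\cosh W\rfloor$. If $\nu\geq\nu_*$, use the block of frequency $\nu$ on $[3,4]$. Otherwise use $\theta=0$. This defines an element $\theta$ of $\mathcal T$.

Put $r=c_0\nu^{1-H}$. For large $|W|$ we have $3+W^2\leq r/2$, and then
$$\Psi(\theta)\leq(3+W^2+|G|)\,\mathbf 1_{\{A\leq r\}\cup\{G\leq-r/2\}}.$$
By Lemma 4.4 and the Cauchy–Schwarz inequality, $\mathbb E[\Psi(\theta)\mid\mathcal F_2]\leq C\nu\,e^{-c\nu^\gamma}$. By (4.7), there is a deterministic $r_0\geq0$ such that
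$$\mathbb E[\Psi(\theta^*)\mid\mathcal F_2]\leq\tfrac12\qquad\text{on }\{W^2\geq r_0\}.\tag{4.8}$$

**Step 4: Optimal controls have $\alpha=0$.** Set $\kappa=\kappa_0e^{-r_0}/4$. Take any control and let $E=E_{r_0}\in\mathcal F_2$. On $E$, Lemma 4.1 and $\psi(2)=1$ give $g(x_T)\geq1$. Using (4.7) on $E^c$, then (4.8) on $E$, we bound the expected cost from below by
$$-\kappa\,\mathbb E\varepsilon+\mathbb P(E)+\mathbb E[\mathbf 1_{E^c}\Psi(\theta^*)]\ \geq\ \mathbb E\Psi(\theta^*)+\tfrac12\mathbb P(E)-\kappa\,\mathbb E\varepsilon\ \geq\ \mathbb E\Psi(\theta^*)+\kappa\,\mathbb E\varepsilon.$$
The value $\mathbb E\Psi(\theta^*)$ is attained by $\alpha=0$ together with a control $|\beta|\leq\cosh W$ that produces $\theta^*$. This control lies in $\mathcal U_2$, which proves item 2. Moreover, every optimal control has $\varepsilon=0$, and hence $y\equiv0$.

**Step 5: The adjoint.** Fix an optimal control. The component $\mathbf p^y$ solves a homogeneous linear equation with terminal value $-\sin y_T=0$, so it vanishes. The component $\mathbf p^z$ is constant in time and bounded. Next,
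$$\mathbf p_t^\theta=\mathbf p^z\int_t^4\cos\theta\,dB,\qquad\text{so}\qquad\|\mathbf p^\theta\|_\infty\leq C\|B\|_\infty\cosh W.$$
On $[2,4]$, we have $|\mathbf p^\xi_t|\leq C(1+\|\mathbf p^\theta\|_\infty)$. On $[0,2]$, we have $\mathbf p_t^\xi=\mathbf p_2^\xi\cosh W/\cosh w_t$. Hence $\|\mathbf p\|_\infty$ has all moments.

On $[0,1]$, the Hamiltonian in (1.2) is $\kappa\alpha$, while the optimal control has $\alpha=0$. This proves item 3. ∎

*Remark 4.5 (A compact control set).* The proof is unchanged if $U=[0,1]\times[-1,1]$ and $d\theta=\mathbf 1_{[2,4]}\langle\xi\rangle\beta\,dt$. The PMP thus also fails with a compact convex control set and a control-affine drift that is Lipschitz in $x$. In this variant, the drift is not uniformly Lipschitz in $u$.

## 5 Applications

### 5.1 Quadratic control costs

The moment condition of Theorem 1.2(a) can follow from optimality alone. The next result covers $b=b_0(t,x)+\bar Bu$ and $f=f_0(t,x)+\frac12|u|^2$ on $U=\mathbb R^m$, with a constant matrix $\bar B$ and bounded $f_0$ and $g$.

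**Corollary 5.1.** *Let $B$ be fBM with $H\in(1/3,1)$, and let Assumption 2.1 hold with no terminal constraints. Suppose that $g$ is bounded, that $f(t,x,u)\geq c|u|-C$, and that $f(t,x,u_0)\leq C$ for some $u_0\in U$. Then every control that is optimal in $\mathcal U_{\rm loc}$ or in $\mathcal U_2$ satisfies the PMP.*

*Proof.* Compare $u$ with the control that switches to $u_0$ after time $t$ on an arbitrary event of $\mathcal F_t$. Optimality gives $\mathbb E[\int_t^T|u_s|\,ds\mid\mathcal F_t]\leq C_2$ for every $t$, with $C_2$ independent of $t$. Conditioning successively,
$$\mathbb E\|u\|_{L^1}^k=k!\;\mathbb E\int_{0<s_1<\dots<s_k<T}|u_{s_1}|\cdots|u_{s_k}|\,ds\leq k!\,C_2^k.$$
Thus $\mathbb E\exp(\|u\|_{L^1}/(2C_2))<\infty$. Since $1-H<1$, Theorem 1.2(a) applies. ∎

### 5.2 Mixed fractional noise

Let $B$ be the sum of a Brownian motion and an independent fBM with $H\in(1/2,1)$. It has stationary increments, is nondeterministic, and satisfies the covariance condition with $\rho=1$. Cheridito [6] proved that it is a semimartingale if and only if $H>3/4$. Theorem 1.1 gives the following.

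**Corollary 5.2.** *For this noise, the PMP holds for all optimal controls in $\mathcal U_{\rm loc}$ of all problems satisfying Assumption 2.1 if and only if $H>3/4$.*

All these noises have Brownian quadratic variation and the same covariance exponent $\rho=1$. That exponent governs the integrability estimates for bounded coefficients [5, 9, 12], but it does not decide whether the bound on the drift can be removed.
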